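\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\lo}{\underline{m}}
\newcommand{\hi}{\overline{m}}

\title[Backward-forward systems with a time-dependent metric]{Backward-forward dynamical systems with a time-dependent metric: sharp conditions for existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Dynamical systems; monotone inclusion; backward-forward algorithm; variable metric; regularized Newton method; Osgood condition}

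\begin{document}

\begin{abstract}
We study the Cauchy problem for the backward-forward dynamical system $M(t)\dot x+\dot v+\lambda(t)(v+Bx)=0$, $v\in Ax$, in real Hilbert spaces. Here $A$ is maximally monotone, $B$ is Lipschitz continuous, $\lambda\ge0$ is locally integrable, and the metric $M(t)$ is bounded and uniformly positive. For a scalar metric $M(t)=m(t)I$ with $m$ merely measurable, we prove that existence for all data is equivalent to uniqueness for all data, and that both hold if and only if
\[
\sum_{n\ge1}\prod_{k\le n}\frac{m(s_k)}{m(t_k)}=\infty
\]
for all Lebesgue points $t_1>s_1>t_2>s_2>\cdots$ of $m$. For $m(t)=\exp(\alpha t\sin(1/t))$ with $\alpha>0$, this happens exactly when $\alpha\le\pi$. For right-continuous operator-valued metrics we give a sufficient condition of the same kind, whose critical exponent cannot be lowered. We also show that a concave modulus of continuity of the metric guarantees existence, or uniqueness, if and only if it satisfies Osgood's condition, even when $\lambda\equiv1$. The same condition is the threshold for uniqueness of variable metric subgradient flows of convex functions.
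\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space. We consider the monotone inclusion problem
\begin{equation}\label{incl}
\text{find } x\in H \text{ such that } 0\in Ax+Bx,
\end{equation}
where $A:H\to2^H$ is maximally monotone and $B:H\to H$ is cocoercive. Splitting methods for \eqref{incl} use $A$ through its resolvent and $B$ through its values \cite{BC}. In variable metric methods, the inner product in which these steps are taken changes during the computation \cite{CV}.

Bo\c{t} and Csetnek \cite{BCs} studied the forward-backward dynamical system
\begin{equation}\label{FB}
\dot x(t)=\lambda(t)\big[J_{\gamma A}(I-\gamma B)x(t)-x(t)\big],
\end{equation}
where $J_{\gamma A}=(I+\gamma A)^{-1}$ and $\lambda$ is a relaxation function. Attouch et al.\ \cite{APR} analysed the algorithm in which the two steps are taken in the opposite order. Gautam et al.\ \cite{GSY} considered the corresponding backward-forward dynamical system in the metric of a fixed strongly positive operator $M$:
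\begin{equation}\label{GSY}
\dot u(t)=\lambda(t)\big[(I-\gamma M^{-1}B)J^M_{\gamma A}u(t)-u(t)\big],
\qquad J^M_{\gamma A}=(I+\gamma M^{-1}A)^{-1}.
\end{equation}

The rest points of \eqref{GSY} are the vectors $x^*-\gamma M^{-1}Bx^*$, where $x^*$ solves \eqref{incl}. They depend on $M$, so $u$ is not a suitable unknown when the metric moves. Put $x=J^M_{\gamma A}u$ and $v=\gamma^{-1}M(u-x)\in Ax$. Then \eqref{GSY} reads $\gamma^{-1}M\dot x+\dot v+\lambda(v+Bx)=0$. Absorbing $\gamma$ into $M$ and letting $M$ depend on time, we arrive at
\begin{equation}\label{S}
\left\{
\begin{array}{l}
v(t)\in Ax(t),\\[3pt]
M(t)\dot x(t)+\dot v(t)+\lambda(t)\big[v(t)+Bx(t)\big]=0,\\[3pt]
(x(t_0),v(t_0))=(x_0,v_0)\in\gra A.
\end{array}\right.
\end{equation}
The pairs $(x^*,-Bx^*)$ are rest points of \eqref{S} for every metric.

A scalar metric $M(t)=m(t)I$ corresponds to the variable step size $1/m(t)$. In this case, with $\lambda\equiv1$, \eqref{S} is the regularized Newton system of Attouch and Svaiter \cite{AS}, which was extended to sums of operators by Abbas et al.\ \cite{AAS,AA}. Existence and uniqueness are known when $m$ is locally absolutely continuous and, more generally, when it is locally of bounded variation; see \cite[Remark 1.3]{AA}. To our knowledge, no weaker sufficient condition and no necessary condition have been given.

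The difficulty is specific to the backward-forward order. With a measurable, bounded and uniformly positive metric, \eqref{FB} remains a differential equation governed by a Lipschitz operator. By contrast, the reduction of \eqref{S} to a differential equation for $Mx+v$ involves $\dot M$.

In this paper we determine exactly which scalar metrics make \eqref{S} well posed. Let $m$ be measurable and lie between two positive constants. Theorem \ref{main} shows that the following are equivalent: \eqref{S} has a solution for all data; it has at most one solution for all data; and
\begin{equation}\label{D}\tag{D}
\sum_{n=1}^\infty\prod_{k=1}^n\frac{m(s_k)}{m(t_k)}=\infty
\quad\text{for all Lebesgue points } t_1>s_1>t_2>s_2>\cdots>0 \text{ of } m.
\end{equation}
The data are the space $H$, a maximally monotone $A$, a Lipschitz continuous $B$, a locally integrable $\lambda\ge0$, and the initial condition.

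For right-continuous operator-valued metrics, Theorem \ref{pos} gives existence, uniqueness and stability under a similar series condition, without any compactness assumption. Theorem \ref{osgood} shows that a concave modulus of continuity $\omega$ of the metric guarantees existence, or uniqueness, exactly when $\int_0^1dr/\omega(r)=\infty$. Thus log-Lipschitz continuity suffices, whereas no H\"older condition of order less than one does, even for $\lambda\equiv1$.

We also treat the subgradient flow $M(t)\dot x+\partial f(x)+\nabla g(x)\ni0$, which is the formal limit of the system for vanishing step size. Inclusions of this kind with Lipschitz continuous matrices appear in the work of Gassous et al.\ \cite{GRR} on oblique subgradients.

Several ideas are borrowed from other subjects. Estimating an energy in which a rough coefficient is replaced by a more regular one goes back to Colombini et al.\ \cite{CDS}. The replacement that we use for scalar metrics is the one underlying truncated variation \cite{Lo}. Our example of nonexistence uses a mechanism due to Yorke \cite{Y}. For ordinary differential equations in infinite-dimensional spaces, the sharpness of Osgood's condition for existence was studied by Shkarin \cite{Sh}. Gassiat \cite{G} found a sharp modulus for uniqueness in a reflected differential equation driven by a rough signal. The step that leads to an exact criterion for each individual metric is Proposition \ref{key}. It bounds the separation of two trajectories in terms of finitely many increments of $\log m$, with no loss in the exponent.

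Section \ref{sec2} contains definitions and auxiliary lemmas. The main results are proved in Section \ref{sec3}, first for operators and then for convex functions. Section \ref{sec4} gives explicit examples.

\section{Preliminaries}\label{sec2}

Fix constants $0<\lo\le1\le\hi$. Let $\mathcal P$ be the set of self-adjoint operators $N$ on $H$ with $\lo I\le N\le\hi I$, and write $\|x\|_N^2=\langle Nx,x\rangle$. The letter $C$ denotes a positive constant that may change from line to line. Thompson's distance \cite{T} on $\mathcal P$ is
\[
d(N,N')=\min\{s\ge0:\ e^{-s}N\le N'\le e^sN\}.
\]
It satisfies $d(\mu I,\mu'I)=|\log(\mu/\mu')|$ and
\begin{equation}\label{equiv}
\lo\,d(N,N')\le\|N-N'\|\le\hi\,d(N,N').
\end{equation}
By Minty's theorem \cite{BC}, a monotone operator $A$ is maximally monotone if and only if $I+A$ is onto. In that case $(N+A)^{-1}$ is everywhere defined and Lipschitz continuous for each $N\in\mathcal P$.

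\begin{definition}
(i) A \emph{metric} is a map $M:[0,\infty)\to\mathcal P$ that is Bochner measurable for the operator norm. It is \emph{scalar} if $M(t)=m(t)I$.

(ii) A \emph{strong solution} of \eqref{S} on $[t_0,T]$ is an absolutely continuous map $(x,v):[t_0,T]\to\gra A$ that takes the given initial value and satisfies the differential equation almost everywhere.
\end{definition}

By Lebesgue's differentiation theorem, every metric is the almost everywhere limit of piecewise constant metrics, namely its averages over finer and finer partitions.

\begin{definition}
Let $\theta>0$. A right-continuous metric $M$ satisfies $(\mathrm D_\theta)$ if
\[
\sum_{n=1}^\infty\exp\Big(-\theta\sum_{k=1}^nd\big(M(t_k),M(t_{k+1})\big)\Big)=\infty
\quad\text{for all } t_1\ge t_2\ge\cdots\ge0.
\]
A metric is \emph{admissible} if it is scalar and satisfies \eqref{D}, or if it is right-continuous and satisfies $(\mathrm D_\theta)$ for some $\theta>\frac12$.
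\end{definition}

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an \emph{Osgood modulus} if $\int_0^1dr/\omega(r)=\infty$.
\end{definition}

\begin{lemma}\label{basic}
Let $N,N'\in\mathcal P$.
\begin{itemize}
\item[(i)] If $\langle\xi,p\rangle\ge0$, then $\|\xi\|+\|p\|\le C\|N\xi+p\|$ and
\[
\|N'\xi+p\|_{N'^{-1}}\le e^{d(N,N')/2}\|N\xi+p\|_{N^{-1}}.
\]
\item[(ii)] If $M$ is a metric and $(x,v)$ is an absolutely continuous curve in the graph of a monotone operator, then $\|\dot x\|+\|\dot v\|\le C\|M\dot x+\dot v\|$ almost everywhere.
\end{itemize}
The constant $C$ depends only on $\lo$ and $\hi$.
\end{lemma}

\begin{proof}
We have $\|N\xi+p\|^2_{N^{-1}}=\|\xi\|_N^2+2\langle\xi,p\rangle+\|p\|^2_{N^{-1}}$. The three terms are nonnegative, and each grows by a factor of at most $e^{d(N,N')}$ when $N$ is replaced by $N'$. This gives (i). Monotonicity gives $\langle\dot x,\dot v\rangle\ge0$ almost everywhere, so (ii) follows.
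\end{proof}

\begin{lemma}\label{clean}
Let $m:[0,\infty)\to[\lo,\hi]$. Suppose that the series in \eqref{D} converges for some points $t_1\ge s_1\ge t_2\ge s_2\ge\cdots$. Then it converges for a strictly decreasing sequence chosen among these points that satisfies $m(s_k)<m(t_k)$ for all $k$.
\end{lemma}

\begin{proof}
Delete the pairs with $m(s_k)\ge m(t_k)$. Infinitely many pairs remain, because the products tend to zero, and the remaining products do not increase. Next merge neighbouring pairs with $s_k=t_{k+1}$. The product over a chain of such pairs telescopes and is at least $\lo/\hi$, so every chain is finite. Merging only removes terms from the series.
\end{proof}

\begin{lemma}\label{osglemma}
Let $\omega$ be an Osgood modulus and let $q:[0,\infty)\to\R$ be nondecreasing. If $M$ is a right-continuous metric with $\|M(t)-M(s)\|\le C\omega(q(t)-q(s))$ for $s\le t$, then $M$ satisfies $(\mathrm D_\theta)$ for every $\theta>0$.
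\end{lemma}

\begin{proof}
Let $r_n$ be the $n$th term of the series in $(\mathrm D_\theta)$, let $r_0=1$, and put $h_n=q(t_n)-q(t_{n+1})$. Then $\sum h_n<\infty$ and $r_n\le r_{n-1}\le Cr_n$. Concavity gives $\omega(h)\le(1+h/r)\omega(r)$ for $r>0$. Hence, by \eqref{equiv},
\[
r_{n-1}-r_n\le Cr_n\omega(h_n)\le C(r_n+h_n)\omega(r_n),
\qquad\text{so}\qquad
\int_{r_n}^{r_{n-1}}\frac{dr}{\omega(r)}\le C(r_n+h_n).
\]
If $\sum r_n$ were finite, summation would give $\int_0^1dr/\omega(r)<\infty$.
\end{proof}

The choice $\omega(r)=r$ shows that right-continuous metrics of locally bounded variation are admissible.

\begin{lemma}[{\cite[Chapters II and III]{Br}}]\label{brezis}
Let $f:H\to\R\cup\{\infty\}$ be proper, convex and lower semicontinuous, let $B$ be Lipschitz continuous, and let $x_0\in\operatorname{dom}f$. Then $\dot x+\partial f(x)+Bx\ni0$, $x(0)=x_0$, has a unique solution with $\dot x\in L^2(0,T;H)$. The function $f(x)$ is absolutely continuous, with derivative $-\langle\dot x+Bx,\dot x\rangle$. Moreover, the operator induced by $\partial f$ on $L^2(0,T;H)$ is maximally monotone, so its graph is sequentially closed in the strong-weak topology.
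\end{lemma}

\section{Existence and uniqueness of trajectories}\label{sec3}

\subsection{Operator framework}

We shall measure the distance between two trajectories in all constant metrics at once. Let $M$ be a metric and let $\kappa\in L^1(t_0,T)$ be nonnegative. Call a function $E:[t_0,T]\times\mathcal P\to[0,\infty)$ a \emph{gauge} if it is continuous in its first variable and, for all $s\le t$ and $N,N'\in\mathcal P$,
\begin{align}
E(t,N')&\le e^{d(N,N')/2}E(t,N),\label{G1}\\
E(t,N)&\le e^{\int_s^t\kappa}\Big(E(s,N)+\int_s^t\kappa(\tau)\,d(N,M(\tau))\,d\tau\Big).\label{G2}
\end{align}

Suppose first that $M=mI$. Let $\Omega\subset(0,\infty)$ be the set of Lebesgue points of $m$, and put $\phi=\log m$. For $a\le b$ in $\Omega$, define $W_0(a,b)=0$ and
\[
W_n(a,b)=\sup\Big\{\sum_{i=1}^{2n}(-1)^i\phi(\tau_i):\ a\le\tau_1\le\dots\le\tau_{2n}\le b,\ \tau_i\in\Omega\Big\}.
\]
This is the largest total increase of $\phi$ over $n$ nonoverlapping intervals.

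\begin{proposition}\label{key}
Let $E$ be a gauge for the scalar metric $mI$, and put $V(t)=\sqrt{m(t)}\,E(t,m(t)I)$. Let $a<b$ belong to $\Omega\cap[t_0,T]$ and set $K=\int_a^b\kappa$. Then, for every $n\ge2$,
\begin{equation}\label{keyineq}
V(b)\le e^{W_n(a,b)+K}\max\Big\{V(a),\frac{\sqrt{\hi}\,K}{n-1}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
The sequence $W_k=W_k(a,b)$ is finite and nondecreasing. It is also concave, by a standard exchange argument. Indeed, take ordered tuples $\tau$ and $\tau'$ of lengths $2k+2$ and $2k-2$, and extend the second to $(a,a,\tau',b,b)$. The coordinatewise minimum and maximum of the two tuples are ordered, and their alternating sums have the same total as those of $\tau$ and $\tau'$. The minimum begins with $a,a$ and the maximum ends with $b,b$. Hence $W_{k+1}+W_{k-1}\le2W_k$.

Put $h=W_{n+1}-W_n\ge0$. For $t\in\Omega\cap[a,b]$ define
\[
U(t)=\sup_{k\ge0}\big(W_k(a,t)-kh\big),\qquad
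\psi(t)=U(t)+\inf_{s\in\Omega\cap[a,t]}\big(\phi(s)-U(s)\big).
\]
Then $U$ is nondecreasing, $U(a)=0$, and $U(b)=W_n-nh$ by concavity. Appending the interval $[s,t]$ to a family of intervals in $[a,s]$ shows that $U(t)\ge U(s)+\phi(t)-\phi(s)-h$. Consequently,
\[
\phi-h\le\psi\le\phi,\qquad \psi(a)=\phi(a),\qquad \psi\ge\log\lo,
\]
and $\psi-U$ is nonincreasing.

Write $V(t,y)=e^{y/2}E(t,e^yI)$, so that $V(t)=V(t,\phi(t))$. By \eqref{G1},
\begin{equation}\label{oneside}
V(t,y')\le e^{(y'-y)_+}V(t,y).
\end{equation}
For $s<t$ in $\Omega\cap[a,b]$, we deduce from \eqref{G2} and \eqref{oneside} that
\[
V(t,\psi(t))\le e^{U(t)-U(s)+\int_s^t\kappa}
\Big(V(s,\psi(s))+\sqrt{\hi}\int_s^t\kappa(\tau)|\psi(s)-\phi(\tau)|\,d\tau\Big).
\]
Iterate this inequality along partitions of $[a,b]$ with points in $\Omega$ and mesh tending to zero. Since $\psi$ is a difference of monotone functions, its step approximations converge to it almost everywhere. Dominated convergence gives
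\[
V(b,\psi(b))\le e^{W_n-nh+K}\big(V(a)+\sqrt{\hi}\,hK\big).
\]
By \eqref{oneside}, $V(b)\le e^hV(b,\psi(b))$. Now \eqref{keyineq} follows from $1+(n-1)h\le e^{(n-1)h}$.
\end{proof}

\begin{proposition}\label{comp}
Let $M$ be admissible and let $E$ be a gauge with $E(t_0,\cdot)=0$. Then $E\equiv0$.
\end{proposition}

\begin{proof}
Suppose not. By \eqref{G1}, the values $E(t,N)$ and $E(t,I)$ are comparable, uniformly in $t$ and $N$. Since $E(\cdot,I)$ is continuous, there are $\tau_0>\tau_1>\cdots>t_0$, in any prescribed set of full measure, such that
\[
C^{-1}2^{-j}\le E(\tau_j,N)\le C2^{-j}\qquad(j\ge0,\ N\in\mathcal P).
\]
For $j\ge1$ put $K_j=\int_{\tau_j}^{\tau_{j-1}}\kappa$. Then $\sum K_j<\infty$.

\emph{Case 1: $M=mI$ satisfies \eqref{D}.} Take $\tau_j\in\Omega$ and put
\[
V_j=V(\tau_j),\qquad n_j=2+\big\lfloor\sqrt{\hi}\,K_j/V_j\big\rfloor.
\]
Then $\sum n_j2^{-j}<\infty$, and Proposition \ref{key} gives
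\[
W_{n_j}(\tau_j,\tau_{j-1})\ge\log(V_{j-1}/V_j)-K_j.
\]
Choose $n_j$ intervals in $[\tau_j,\tau_{j-1}]$ that realize this supremum up to $2^{-j}$. If $\phi$ has a negative increment on one of them, replace it by one of its endpoints. List all the intervals from right to left as $[s_k,t_k]$. When the $n$th interval belongs to the $j$th group,
\[
\prod_{k\le n}\frac{m(s_k)}{m(t_k)}\le\prod_{1\le i<j}\frac{V_i}{V_{i-1}}e^{K_i+2^{-i}}\le C2^{-j}.
\]
The sum of these products is finite. By Lemma \ref{clean}, this contradicts \eqref{D}.

\emph{Case 2: $M$ is right-continuous and satisfies $(\mathrm D_\theta)$ with $\theta>\frac12$.} Define $\varepsilon>0$ by $2\theta(\log2-\varepsilon)=\log2$, and put
\[
E_j=E(\tau_j,M(\tau_j)),\qquad
L=\sup_j\log\frac{E_{j-1}}{E_j}\in(0,\infty),\qquad
h_j=\frac{\varepsilon E_j}{K_j+2^{-j/2}}.
\]
Then $\sum2^{-j}/h_j<\infty$. Fix $j$, start from $s_0=\tau_j$, and define
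\[
s_{i+1}=\min\Big\{\tau_{j-1},\ \inf\{t>s_i:\ d(M(s_i),M(t))\ge h_j\}\Big\}.
\]
By right-continuity, $s_{i+1}>s_i$, and $d(M(s_i),M(s_{i+1}))\ge h_j$ unless $s_{i+1}=\tau_{j-1}$. Stop upon reaching $\tau_{j-1}$ or after $\lceil2L/h_j\rceil$ steps, whichever comes first. Let $D_j$ be the sum of the distances $d(M(s_i),M(s_{i+1}))$.

If $\tau_{j-1}$ is not reached, then $D_j\ge2L$. If it is reached, apply \eqref{G2} on each $[s_i,s_{i+1}]$ with $N=M(s_i)$, and then \eqref{G1}. This gives
\[
E_{j-1}\le e^{D_j/2+K_j}(E_j+h_jK_j)\le e^{D_j/2+K_j+\varepsilon}E_j.
\]
In both cases $D_j/2\ge\log(E_{j-1}/E_j)-K_j-\varepsilon$. Therefore $\theta\sum_{i<j}D_i\ge j\log2-C$. List the points of all groups in nonincreasing order. The $j$th group contributes at most $C(2+2L/h_j)2^{-j}$ to the series in $(\mathrm D_\theta)$. The series thus converges, a contradiction.
\end{proof}

We use the following assumptions on the data of \eqref{S}:
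\begin{itemize}
\item[(A1)] $A:H\to2^H$ is maximally monotone.
\item[(A2)] $B:H\to H$ is Lipschitz continuous.
\item[(A3)] $\lambda:[0,\infty)\to[0,\infty)$ is locally integrable.
\end{itemize}
Every cocoercive operator satisfies (A2).

\begin{theorem}\label{pos}
Assume (A1)--(A3), and let $M$ be admissible. Let $0\le t_0<T$ and $(x_0,v_0)\in\gra A$.
\begin{itemize}
\item[(i)] System \eqref{S} has a unique strong solution $(x,v)$ on $[t_0,T]$.
\item[(ii)] Let $M_i$ be metrics with $\|M_i(t)-M(t)\|\to0$ almost everywhere. Let $(x_i,v_i):[t_0,T]\to\gra A$ be absolutely continuous curves whose initial values tend to $(x_0,v_0)$, and suppose that
\[
\|M_i\dot x_i+\dot v_i+\lambda(v_i+Bx_i)\|\le\varepsilon_i\lambda
\quad\text{almost everywhere},\qquad\varepsilon_i\to0.
\]
Then $(x_i,v_i)\to(x,v)$ uniformly on $[t_0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that every sequence as in (ii) converges uniformly to a solution. By Lemma \ref{basic}(ii) and Gronwall's inequality, the curves are uniformly bounded and
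\begin{equation}\label{speed}
\|\dot x_i\|+\|\dot v_i\|\le C\lambda.
\end{equation}
For $N\in\mathcal P$ put
\[
E_{ij}(t,N)=\big\|N(x_i(t)-x_j(t))+v_i(t)-v_j(t)\big\|_{N^{-1}}.
\]
By Lemma \ref{basic}(i), $E_{ij}$ satisfies \eqref{G1} and $\|x_i-x_j\|+\|v_i-v_j\|\le CE_{ij}$. Write $N\dot x_i=M_i\dot x_i+(N-M_i)\dot x_i$, and similarly for $j$. From (A2), \eqref{equiv} and \eqref{speed} we obtain
\[
\partial_tE_{ij}\le C\lambda\big(E_{ij}+d(N,M)+\|M_i-M\|+\|M_j-M\|+\varepsilon_i+\varepsilon_j\big),
\]
with $C$ independent of $i$, $j$ and $N$. The integral of the last four terms against $\lambda$ tends to zero. The functions $E_{ij}(\cdot,N)$ are equicontinuous by \eqref{speed}. Hence $E=\limsup_{i,j\to\infty}E_{ij}$ is a gauge with $\kappa=C\lambda$, and it vanishes at $t_0$.

By Proposition \ref{comp}, $E\equiv0$. So $(x_i,v_i)$ converges pointwise, and therefore uniformly, to a curve $(x,v)$ in the closed set $\gra A$. This curve is absolutely continuous by \eqref{speed}. The same bound shows that $\dot x_i/\lambda$ converges weakly to $\dot x/\lambda$ in $L^2(\lambda\,dt;H)$. Thus $\int_{t_0}^tM_i\dot x_i\rightharpoonup\int_{t_0}^tM\dot x$ for every $t$. Passing to the limit in the integrated equation shows that $(x,v)$ solves \eqref{S}.

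For a constant metric $N$, the substitution $z=Nx+v$, $x=(N+A)^{-1}z$ turns \eqref{S} into an equation covered by the Cauchy--Lipschitz theorem. Hence \eqref{S} is solvable for piecewise constant metrics. Approximating $M$ by such metrics proves existence. A sequence that alternates between two solutions must converge, which proves uniqueness. Statement (ii) follows.
\end{proof}

\begin{remark}
(a) Take a partition $(t_k)$ of $[t_0,T]$. Let $M_k$ be the mean of $M$, and $\lambda_k$ the integral of $\lambda$, over $[t_k,t_{k+1}]$. The relaxed variable metric backward-forward algorithm is
\begin{gather*}
u_k=(1-\lambda_k)(x_k+M_k^{-1}v_k)+\lambda_k(I-M_k^{-1}B)x_k,\\
x_{k+1}=J_A^{M_k}u_k,\qquad v_{k+1}=M_k(u_k-x_{k+1}).
\end{gather*}
Interpolate it within $\gra A$ by $M_kx(t)+v(t)=M_kx_k+v_k-(\int_{t_k}^t\lambda)(v_k+Bx_k)$. This curve satisfies \eqref{speed}, so its residual is at most $C\lambda\max_k\lambda_k$. Under the hypotheses of Theorem \ref{pos}, it therefore converges uniformly to the solution as the mesh tends to zero.

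(b) As in \cite{APR,GSY}, one may allow $A$ to be maximally $\rho$-cohypomonotone, which means that $A_\rho=(A^{-1}+\rho I)^{-1}$ is maximally monotone. Suppose that $\rho\hi<1$, and put $\tilde x=x+\rho v$ and $\tilde M=(M^{-1}-\rho I)^{-1}$. Then \eqref{S} becomes
\[
v\in A_\rho\tilde x,\qquad
\tilde M\dot{\tilde x}+\dot v+\lambda\tilde MM^{-1}\big[v+B(\tilde x-\rho v)\big]=0.
\]
The last term is $\lambda$ times a map that is Lipschitz in $(\tilde x,v)$ and bounded at the origin, uniformly in $t$. Nothing else about this term was used above. So existence and uniqueness hold whenever $\tilde M$ is admissible.
\end{remark}

We now turn to necessity. In the first construction, two trajectories climb the same staircase, with one a step ahead of the other.

\begin{proposition}\label{stairs}
Let $M=mI$. Let $F_1,F_2,\dots$ be nondegenerate compact intervals with $\max F_{n+1}\le\min F_n$, and put $t_0=\lim_n\min F_n$. Suppose that $\lambda$ satisfies (A3), is positive on the $F_n$ and vanishes between them, and that
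\begin{equation}\label{match}
\int_{F_{2k-1}}\frac\lambda m=\int_{F_{2k}}\frac\lambda m,\qquad
\int_{F_{2k}}\lambda=\int_{F_{2k+1}}\lambda\qquad(k\ge1).
\end{equation}
Then there is a Lipschitz convex function $f:\R\to\R$ such that \eqref{S}, with $A=\partial f$ and $B=0$, has two distinct strong solutions starting from $(0,-1)$ at time $t_0$.
\end{proposition}

\begin{proof}
The equation $m\dot x+\dot v+\lambda v=0$ is satisfied by the vertical motion $\dot x=0$, $\dot v=-\lambda v$, and by the horizontal motion $\dot x=-\lambda v/m$, $\dot v=0$. Start two curves from $(0,-1)$. Let the first move vertically on the odd intervals and horizontally on the even ones, and let the second do the opposite. Both curves are absolutely continuous. Since $v<0$, both coordinates are nondecreasing along them.

By the second identity in \eqref{match}, the first curve covers the same range of $v$ during $F_{2k+1}$ as the second does during $F_{2k}$. By the first identity, their horizontal segments during $F_{2k}$ and $F_{2k-1}$, respectively, then have the same height and length. Hence the first curve traces during $F_{n+1}$ exactly the segment that the second traces during $F_n$.

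The image of the second curve on $[t_0,\max F_1]$, completed by two horizontal half-lines, is the graph of $\partial f$ for a Lipschitz convex function $f$. Both curves solve \eqref{S} on $[t_0,\max F_2]$, and they differ on every $F_n$.
\end{proof}

In the second construction, the same amplification forces a trajectory to leave the origin of $\ell^2$, although none of its coordinates can do so.

\begin{proposition}\label{none}
Let $\mu_n\in[\lo,\hi]$ satisfy $\mu_{2k}<\mu_{2k-1}$ for all $k\ge1$, and suppose that
\begin{equation}\label{Pi}
\sum_{k\ge1}\Pi_k<\infty,\qquad\text{where }\Pi_k=\prod_{i<k}\frac{\mu_{2i}}{\mu_{2i-1}}.
\end{equation}
Put $\Gamma=\pi(1+\hi)$. There is a summable sequence $r_k\ge r_1\Pi_k>0$ with the following property, in which $\rho_{2k-1}=\rho_{2k}=r_k$.

Let $M=mI$, let $\lambda$ satisfy (A3), and let $\sigma_n\downarrow t_0$. Suppose that each interval $S_n=[\sigma_{n+1},\sigma_n]$ has an initial subinterval $T_n$ such that
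\begin{equation}\label{hyp}
\int_{T_n}\lambda=\Gamma\rho_n,\qquad
\int_{S_n}\lambda\le2\Gamma\rho_n,\qquad
|m-\mu_n|\le\rho_n\ \text{ on }T_n\cap\{\lambda>0\}.
\end{equation}
Then there are a maximally monotone operator $A$ on $\R\times\ell^2$ and a point $(x_0,v_0)\in\gra A$ such that \eqref{S}, with $B=0$, has no strong solution on any interval $[t_0,T]$ with $T>t_0$.
\end{proposition}

\begin{proof}
All constants in this proof depend only on $\lo$ and $\hi$. Note that the indices decrease as time increases. Put
\[
a_k=\log\frac{\mu_{2k-1}}{\mu_{2k}},\qquad
\chi_n=\frac{\mu_n-1}{\mu_n+1},\qquad
\eta=\frac{\lo}{4(1+\hi)}.
\]
The numbers $a_k$ are positive, bounded and comparable to $\chi_{2k-1}-\chi_{2k}$. By \eqref{Pi}, $\sum a_k=\infty$.

\emph{Step 1: the radii.} Choose finite intervals of integers $R_1<P_1<R_2<P_2<\cdots$, with $P_j$ starting immediately after $R_j$. Take each of them as short as possible, given its first element, subject to
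\[
\sum_{k\in R_j}a_k\ge\log\frac{16\lo}{\eta},\qquad
\sum_{k\in P_j}(\chi_{2k-1}-\chi_{2k})\ge1.
\]
The sum of the $a_k$ over $R_j\cup P_j$ is then at most a constant $C_0$. Take $\min R_j$ so large that $e^{jC_0}\sum_{k\ge\min R_j}\Pi_k\le2^{-j}$.

Define $r_{k+1}=r_k$ if $k$ lies in one of these blocks, and $r_{k+1}=e^{-a_k}r_k$ otherwise. Then $r_1\Pi_k\le r_k\le r_1e^{jC_0}\Pi_k$ for $k<\min R_{j+1}$, so $(r_k)$ is summable. We choose $r_1$ so that $\varepsilon:=\sum r_k$ is a sufficiently small constant. By \eqref{hyp}, $\int_{t_0}^{\sigma_1}\lambda\le4\Gamma\varepsilon$.

\emph{Step 2: the operator.} Let $(\mathbf e_i)$ be the standard basis of $\ell^2$, and let $H_j$ be the closed span of $\{\mathbf e_i:i\ge j\}$. Let $j(k)$ be the least $j$ with $k\le\max P_j$. For $k\in P_j$ put
\[
Q_{2k}(y)=(\eta r_k-\|y\|)_+\,\mathbf e_j,\qquad Q_{2k-1}=0.
\]
For every other $k$, let $Q_{2k}=-Q_{2k-1}$ be the metric projection onto the ball $\{y\in H_{j(k)}:\|y\|\le r_k\}$. Each $Q_n$ is nonexpansive and bounded by $\rho_n$.

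Let $c(t)$ solve
\begin{equation}\label{clock}
(1+m)\dot c=\lambda(2-c),\qquad c(t_0)=0,
\end{equation}
and put $c_n=c(\sigma_n)$. For small $\varepsilon$ we have $c\le1$ on $[t_0,\sigma_1]$, so $c$ increases by at least $\pi\rho_n$ on $T_n$. For a real number $c\in[c_{n+1},c_n]$, put $\varphi=\min\{\pi,(c-c_{n+1})/\rho_n\}$ and
\[
Q(c,y)=
\begin{cases}
|\cos\varphi|\,Q_{n+1}(y),&\varphi\le\pi/2,\\
|\cos\varphi|\,Q_n(y),&\varphi\ge\pi/2.
\end{cases}
\]
Set $Q=0$ for $c\le0$ and $Q=Q_1$ for $c\ge c_1$. The map $Q$ is continuous. Along any segment its speed is at most
\[
|\sin\varphi|\,|\dot c|+|\cos\varphi|\,\|\dot y\|\le\|(\dot c,\dot y)\|,
\]
so $Q$ is nonexpansive. Let $\gra A$ consist of the pairs
\[
x=\tfrac12\big(c,\ y+Q(c,y)\big),\qquad
v=\tfrac12\big(c-2,\ y-Q(c,y)\big),\qquad(c,y)\in\R\times\ell^2.
\]
Then $A$ is monotone. It is maximal, because $x+v=(c-1,y)$ takes every value. Let $(x_0,v_0)$ correspond to $(c,y)=(0,0)$.

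\emph{Step 3: an almost conserved quantity.} Suppose that a solution exists. Call the union of the intervals $S_{2k}\cup S_{2k-1}$, $k\in P_j$, the $j$th \emph{push}. We restrict the solution so that it ends at the beginning of some push, and consider only the intervals $S_n$ on which it is defined.

The first component of \eqref{S} is \eqref{clock}. With $w(t)=Q(c(t),y(t))$ and $\chi=(m-1)/(m+1)$, the second component is
\begin{equation}\label{trans}
\dot y+\chi(t)\dot w=-\frac{\lambda}{1+m}(y-w),\qquad y(t_0)=0.
\end{equation}
Here $|\chi|$ is bounded away from $1$. Before the $i$th push, the coordinate $w_i$ vanishes, and hence so does $y_i$. In particular,
\begin{equation}\label{active}
y(t)\in H_{j(k)}\qquad\text{for }t\in S_{2k}\cup S_{2k-1}.
\end{equation}

On $(\sigma_{n+1},\sigma_n]$ define
\[
z=y+\chi_nw,\qquad Z=\tfrac12(1+\mu_n)\|z\|.
\]
On this interval $\|w\|\le\rho_n$. On $T_n$ we have $\|\dot w\|\le C\lambda$ by Lemma \ref{basic}(ii) and Gronwall's inequality, while $|\chi-\chi_n|\le2\rho_n$ wherever $\lambda>0$. On $S_n\setminus T_n$ we have $w=Q_n(y)$, so $\|\dot w\|\le\|\dot y\|\le C\lambda\|y-w\|$ by \eqref{trans}. In both cases \eqref{trans} gives
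\begin{equation}\label{drift}
\|\dot z\|\le C\lambda(\|z\|+\rho_n)\quad\text{almost everywhere on }S_n.
\end{equation}
At $\sigma_n$, the function $z$ jumps by $(\chi_{n-1}-\chi_n)Q_n(y(\sigma_n))$.

\emph{Step 4: between the pushes.} Let $k\notin\bigcup_jP_j$ and $n\in\{2k-1,2k\}$. By \eqref{active}, we have $w=\pm\min\{1,r_k/\|y\|\}\,y$ at $\sigma_n$. Hence $Z(\sigma_n)$ and $Z(\sigma_n+)$ are increasing functions of $\|y(\sigma_n)\|$. For $\|y\|\le r_k$, they equal $\mu_{2k}\|y\|$ and $\mu_{2k-1}\|y\|$ if $n=2k$, and both equal $\|y\|$ if $n=2k-1$. Therefore
\[
Z(\sigma_{2k}+)\ge e^{a_k}\min\{Z(\sigma_{2k}),\lo r_k\},\qquad
Z(\sigma_{2k-1}+)\ge\min\{Z(\sigma_{2k-1}),r_k\}.
\]
By \eqref{drift}, the value of $Z+r_k$ at the end of $S_n$ is at least $e^{-Cr_k}$ times its value at the beginning. For all indices put $b_k=\min\{\lo,Z(\sigma_{2k-1}+)/r_k\}$. We have shown that
\begin{equation}\label{rec}
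b_k\ge\min\Big\{\lo,\ e^{a_k}\frac{r_{k+1}}{r_k}\,b_{k+1}\Big\}-Cr_k
\qquad\text{for }k\notin\textstyle\bigcup_jP_j.
\end{equation}

\emph{Step 5: during a push.} In the $j$th push, the radius has a constant value $r$. Let $z^0$ be the right limit of $z$ at its beginning. Then $z^0\perp\mathbf e_j$. The jumps of $z$ during the push are nonnegative multiples of $\mathbf e_j$, of total size at most $3\eta r$. Let $G(t)$ be the sum of their sizes before time $t$. By \eqref{drift} and Gronwall's inequality,
\begin{equation}\label{push}
\|z(t)-z^0-G(t)\mathbf e_j\|\le C\varepsilon(\|z^0\|+r).
\end{equation}

The norm $\|z^0+G(t)\mathbf e_j\|$ is nondecreasing. We claim that its final value is at least $\eta r/4$. If not, \eqref{push} gives $\|z\|\le\eta r/2$ throughout the push. At each $\sigma_{2k}$ with $k\in P_j$, we then have
\[
\|w\|\ge\eta r-\|y\|\ge\eta r/2-\|w\|.
\]
Thus $\|w\|\ge\eta r/4$ at these times. By the choice of $P_j$, the final value of $G$ is at least $\eta r/4$, a contradiction. The claim and \eqref{push} show that $\|z\|\ge\eta r/8$ at the end of the push. Hence
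\begin{equation}\label{after}
b_{\min P_j}\ge\eta/16.
\end{equation}

\emph{Step 6: the contradiction.} Start from \eqref{after} for $P_{j+1}$ and apply \eqref{rec}. By the choice of $R_{j+1}$, we get $b_{\min R_{j+1}}\ge\lo-Ce^{C_0}\varepsilon$. The indices between $R_{j+1}$ and $P_j$ cause a further loss of at most $C\varepsilon$. So every push begins with $Z\ge\lo r/2$, which implies $\|z^0\|\ge4\eta r$. By \eqref{push}, $\|z\|\ge3\eta r$ throughout every push.

Whenever $w=|\cos\varphi|\,Q_{2k}(y)$ with $k\in P_j$, we have $\|w\|\le\eta r$. Then $\|y\|\ge2\eta r$, and so $w=0$. Thus only the projections contribute to $w$.

Fix a coordinate $i$. It vanishes until the $i$th push. The remaining time splits into finitely many intervals on each of which $w_i=\vartheta y_i$, with $\vartheta$ absolutely continuous and $|\vartheta|\le1$. On such an interval, \eqref{trans} reads
\[
(1+\chi\vartheta)\dot y_i=-\Big(\chi\dot\vartheta+\frac{\lambda(1-\vartheta)}{1+m}\Big)y_i.
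\]
Gronwall's inequality gives $y_i\equiv0$. Since $i$ is arbitrary, $y\equiv0$. This contradicts the bound $\|y\|\ge2\eta r$ found above.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $m:[0,\infty)\to[\lo,\hi]$ be measurable and let $M(t)=m(t)I$. The following statements are equivalent:
\begin{itemize}
\item[(i)] The function $m$ satisfies \eqref{D}.
\item[(ii)] For every real Hilbert space, all $A,B,\lambda$ satisfying (A1)--(A3), all $0\le t_0<T$ and every $(x_0,v_0)\in\gra A$, system \eqref{S} has at least one strong solution on $[t_0,T]$.
\item[(iii)] For all such data, system \eqref{S} has at most one strong solution on $[t_0,T]$.
\end{itemize}
If (i) fails, then uniqueness fails already for $H=\R$ and $B=0$, and local existence fails already for $H=\ell^2$ and $B=0$.
\end{theorem}

\begin{proof}
By Theorem \ref{pos}, (i) implies (ii) and (iii). Suppose that (i) fails. Lemma \ref{clean} gives Lebesgue points $\tau_1>\tau_2>\cdots$ such that the numbers $\mu_n=m(\tau_n)$ satisfy $\mu_{2k}<\mu_{2k-1}$ and \eqref{Pi}. Put $t_0=\lim\tau_n$.

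Choose disjoint intervals $F_n$ centred at $\tau_n$, so short that the harmonic mean $\nu_n$ of $m$ over $F_n$ satisfies $|\log(\nu_n/\mu_n)|\le2^{-n}$. Define
\[
\Lambda_1=1,\qquad\Lambda_{2k}=\Lambda_{2k+1}=\prod_{i\le k}\frac{\nu_{2i}}{\nu_{2i-1}}.
\]
Let $\lambda=\Lambda_n/|F_n|$ on $F_n$ and $\lambda=0$ elsewhere. Then $\lambda$ is integrable by \eqref{Pi}, and \eqref{match} holds. By Proposition \ref{stairs}, (iii) fails.

Next take the numbers $\rho_n$ from Proposition \ref{none}, and choose $\sigma_n$ with $\sigma_{n+1}<\tau_n<\sigma_n$. The set $\{t\in S_n:|m(t)-\mu_n|\le\rho_n\}$ has positive measure. Let $\lambda$ be constant on this set with integral $\Gamma\rho_n$, and let it vanish outside these sets. Then \eqref{hyp} holds with $T_n=S_n$, so (ii) fails.
\end{proof}

The relaxation functions in the last proof are integrable, but they may vanish on intervals and be unbounded. For classes of metrics defined by a modulus of continuity, the constant function suffices.

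\begin{theorem}\label{osgood}
Let $\omega$ be a modulus, and consider the bounded, uniformly positive metrics that satisfy, for some constant $C$,
\begin{equation}\label{mod}
\|M(t)-M(s)\|\le C\omega(|t-s|)\qquad(s,t\ge0).
\end{equation}
\begin{itemize}
\item[(i)] If $\omega$ is an Osgood modulus, then \eqref{S} has a unique global strong solution for every such metric and all data satisfying (A1)--(A3).
\item[(ii)] If $\omega$ is not an Osgood modulus, then there are scalar metrics satisfying \eqref{mod} for which, with $\lambda\equiv1$, $B=0$ and suitable maximally monotone operators, uniqueness fails in $\R$ and local existence fails in $\ell^2$, respectively.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{osglemma} and Theorem \ref{pos}.

(ii) Choose $h_1>0$ with $\omega(h_1)\le\frac12$, and put $h_{k+1}=h_k(1-\frac12\omega(h_k))$. Then
\[
\sum_kh_k=2\sum_k\frac{h_k-h_{k+1}}{\omega(h_k)}\le2\int_0^{h_1}\frac{dr}{\omega(r)}<\infty.
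\]
Take adjacent intervals $F_n$, accumulating at $0$, with $|F_{2k-1}|=h_k$ and $|F_{2k}|=h_{k+1}$. On $F_{2k-1}$, let $1-1/m$ be the symmetric tent function of height $\omega(h_k)$. Elsewhere put $m=1$. Then \eqref{match} holds with $\lambda\equiv1$, so Proposition \ref{stairs} applies.

On $F_{2k-1}$ the slope of $m$ is at most $C\omega(h_k)/h_k$. Since $\omega(r)/r$ is nonincreasing, \eqref{mod} holds within this interval. As $m=1$ at its endpoints, \eqref{mod} holds everywhere.

For nonexistence, put $\mu_{2k}=1$ for $k\ge0$ and $\mu_{2k-1}=h_k/h_{k+1}$ for $k\ge1$. Then $\Pi_k=h_k/h_1$. Take $r_k$ and $\rho_n$ from Proposition \ref{none}, and let $t_0=0$ and $|S_n|=2\Gamma\rho_n$. Let $m=\mu_n$ on the first half $T_n$ of $S_n$, and let $m$ pass linearly from $\mu_n$ to $\mu_{n-1}$ on the second half. Elsewhere put $m=1$. Then \eqref{hyp} holds with $\lambda\equiv1$. Finally, $h_k\le Cr_k$ gives $\mu_{2k-1}-1\le C\omega(r_k)$. So \eqref{mod} follows as before, with $S_{2k}\cup S_{2k-1}$ in place of $F_{2k-1}$.
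\end{proof}

\subsection{Function framework}

Consider the minimization of $f+g$ under the following assumptions:
\begin{itemize}
\item[(B1)] $f:H\to\R\cup\{\infty\}$ is proper, convex and lower semicontinuous.
\item[(B2)] $g:H\to\R$ has a Lipschitz continuous gradient.
\end{itemize}
Theorem \ref{pos} applies with $A=\partial f$ and $B=\nabla g$. Since the operator in Proposition \ref{stairs} is a subdifferential, \eqref{D} remains necessary for uniqueness in this smaller class of problems.

Replacing $M$ by $M/\gamma$ in \eqref{S}, taking $\lambda=1/\gamma$ and letting $\gamma\to0$ leads formally to the subgradient flow
\begin{equation}\label{GF}
\left\{
\begin{array}{l}
M(t)\dot x(t)+\partial f(x(t))+\nabla g(x(t))\ni0,\\[3pt]
x(0)=x_0\in\operatorname{dom}f.
\end{array}\right.
\end{equation}
A solution is an absolutely continuous curve that satisfies the inclusion almost everywhere. A scalar metric now amounts to a change of time. For operator-valued metrics, however, the threshold for uniqueness is the same as in Theorem \ref{osgood}.

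\begin{theorem}\label{flow}
\leavevmode
\begin{itemize}
\item[(i)] Assume (B1) and (B2), and let $M$ be admissible. Then \eqref{GF} has a unique solution on every interval $[0,T]$, and $\dot x\in L^2(0,T;H)$. This applies in particular if $M$ satisfies \eqref{mod} with an Osgood modulus.
\item[(ii)] If the modulus $\omega$ is not an Osgood modulus, then there are a bounded, uniformly positive metric on $\R^3$ satisfying \eqref{mod}, a Lipschitz convex function $f:\R^3\to\R$ and an initial point for which \eqref{GF}, with $g=0$, has two distinct solutions on some interval $[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $M_i\to M$ almost everywhere, with $M_i$ piecewise constant. Apply Lemma \ref{brezis} on each interval of constancy, in the corresponding inner product. This gives solutions $x_i$ with
\[
\frac{\lo}2\int_0^t\|\dot x_i\|^2\le f(x_0)-f(x_i(t))+C\int_0^t(1+\|x_i\|^2).
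\]
The function $f$ has a continuous affine minorant, and $\|x_i(t)-x_0\|^2\le t\int_0^t\|\dot x_i\|^2$. By Gronwall's inequality, $(\dot x_i)$ is bounded in $L^2(0,T;H)$. In particular, the $x_i$ are equicontinuous.

For $N\in\mathcal P$, the monotonicity of $\partial f$ gives
\[
\frac d{dt}\|x_i-x_j\|_N\le C\|x_i-x_j\|_N
+C\big(\|N-M_i\|+\|N-M_j\|\big)\big(\|\dot x_i\|+\|\dot x_j\|\big).
\]
Every sequence of pairs $(i,j)$ with $i,j\to\infty$ has a subsequence along which $\|\dot x_i\|+\|\dot x_j\|$ converges weakly in $L^2(0,T)$, say to $\kappa_0$. Along this subsequence, $E(t,N)=\limsup\|x_i(t)-x_j(t)\|_N$ is a gauge with $\kappa=C(1+\kappa_0)$. It vanishes by Proposition \ref{comp}.

Hence $(x_i)$ converges uniformly to a curve $x$, and $M_i\dot x_i\rightharpoonup M\dot x$ in $L^2(0,T;H)$. By the last assertion of Lemma \ref{brezis}, $x$ solves \eqref{GF}. If $\tilde x$ is another solution, then $\|x(t)-\tilde x(t)\|_N$ is a gauge with $\kappa=C(1+\|\dot x\|+\|\dot{\tilde x}\|)$. Therefore $x=\tilde x$.

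(ii) Define $h(t)$ by $\int_0^{h(t)}dr/\omega(r)=t$, and put $a=\omega(h)=\dot h$. We work on a short interval $[0,T]$ on which $a\le\frac14$. Concavity gives $|\dot a|\le a^2/h$ almost everywhere, and $h\le Ca$. For $t>0$, let $\dot\vartheta=4/h$, $\mathbf n=(\cos\vartheta,\sin\vartheta)$ and $\mathbf t=(-\sin\vartheta,\cos\vartheta)$. Set
\[
N=I-2a(\mathbf n\mathbf t^\top+\mathbf t\mathbf n^\top),\qquad y=h^4\mathbf n,\qquad p=-N\dot y,
\]
with $N=I$ and $y=p=0$ at $t=0$. Let $M=\operatorname{diag}(1,N)$, extended as a constant after $T$.

The eigenvalues of $N$ lie in $[\frac12,\frac32]$, and $\|\dot N\|\le C\omega(h)/h$. This gives \eqref{mod} when $0\le t-s\le h(s)$. If $t-s>h(s)$, then $h(t)\le2(t-s)$, and \eqref{mod} follows from $\|N-I\|=2\omega(h)$.

We compute $\dot y=4h^3(a\mathbf n+\mathbf t)$ and $p=4h^3(a\mathbf n-(1-2a^2)\mathbf t)$. Thus
\[
\langle p,y\rangle=4ah^7,\qquad\|p\|+\|\dot y\|\le Ch^3,\qquad\|\dot p\|+\|\ddot y\|\le Ch^2.
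\]
Put $x_\pm=(e^{-t},\pm y)$ and $v_\pm=(e^{-t},\pm p)=-M\dot x_\pm$. The function $F(t)=\int_0^t\langle v_\pm,\dot x_\pm\rangle$ does not depend on the sign. We claim that, for small $T$,
\begin{equation}\label{interp}
F(t)-F(s)-\langle v_\sigma(s),x_{\sigma'}(t)-x_\sigma(s)\rangle\ge0
\qquad(s,t\in[0,T],\ \sigma,\sigma'\in\{+,-\}).
\end{equation}
For equal signs, the left-hand side is
\[
\tfrac12(e^{-t}-e^{-s})^2+\int_s^t\langle p(\tau)-p(s),\dot y(\tau)\rangle\,d\tau\ge\tfrac14(t-s)^2.
\]
For opposite signs, one adds $2\langle p(s),y(t)\rangle$. With $a$ and $h$ evaluated at $s$, this term is at least
\[
8ah^7-Ch^6|t-s|-Ch^3(t-s)^2\ge8ah^7-C'h^{12}-\tfrac14(t-s)^2\ge-\tfrac14(t-s)^2.
\]
This proves \eqref{interp}. Consequently, the Lipschitz convex function
\[
f(x)=\sup_{s,\sigma}\big[F(s)+\langle v_\sigma(s),x-x_\sigma(s)\rangle\big]
\]
satisfies $v_\pm(t)\in\partial f(x_\pm(t))$. The distinct curves $x_+$ and $x_-$ solve \eqref{GF} from $(1,0,0)$.
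\end{proof}

\section{Examples}\label{sec4}

\begin{example}\label{sine}
Let $\alpha>0$ and $m(t)=\exp(\alpha t\sin(1/t))$, with $m(0)=1$. This function has infinite variation near $0$ for every $\alpha$. We show that it satisfies \eqref{D} if and only if $\alpha\le\pi$.

The local extrema of $\phi=\log m$ in $(0,\infty)$ occur at the points $1/\xi_i$, $i\ge1$, where $\xi_i\in(i\pi,(i+1)\pi)$ solves $\tan\xi=\xi$. Their values are
\[
\phi(1/\xi_i)=\frac{(-1)^i\alpha}{\sqrt{1+\xi_i^2}}=\frac{(-1)^i\alpha}{\pi i}+O(i^{-2}).
\]
Maximize the total increase of $\phi$ over at most $n$ nonoverlapping intervals in $[0,T]$, using as few intervals as possible. The endpoints are then distinct, and those in $(0,T)$ are local extrema. Hence, for all $t_1\ge s_1\ge\dots\ge t_n\ge s_n$,
\begin{equation}\label{log}
\sum_{k\le n}\big(\phi(t_k)-\phi(s_k)\big)\le\frac\alpha\pi\log n+C.
\end{equation}
The products in \eqref{D} are therefore at least $e^{-C}n^{-\alpha/\pi}$. They are of exactly this order for $t_k=1/\xi_{2k}$ and $s_k=1/\xi_{2k+1}$. By Theorem \ref{main}, system \eqref{S} is well posed for all data when $\alpha\le\pi$, whereas both existence and uniqueness can fail when $\alpha>\pi$.
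\end{example}

\begin{example}
The exponent $\frac12$ in the definition of admissibility cannot be lowered. A sum of absolute values of consecutive increments of $\phi$ differs by a bounded amount from twice the sum of their positive parts. So, by \eqref{log}, the metric of Example \ref{sine} satisfies $(\mathrm D_\theta)$ whenever $2\theta\alpha\le\pi$. Given $\theta<\frac12$, the choice $\alpha=\pi/(2\theta)$ yields a metric that satisfies $(\mathrm D_\theta)$ and violates \eqref{D}.
\end{example}

\begin{example}
Let $a_k\downarrow0$, let $m=1+a_k$ on $[\frac1{2k+1},\frac1{2k})$, and let $m=1$ elsewhere. Distinct pairs in \eqref{D} with $m(s_k)<m(t_k)$ have their points $t_k$ in distinct intervals of this family. Thus \eqref{D} is equivalent to
\[
\sum_{n\ge1}\prod_{k\le n}(1+a_k)^{-1}=\infty.
\]
If $a_k=\frac1k+\frac{\beta}{k\log k}$ for large $k$, then \eqref{S} is well posed for all data if and only if $\beta\le1$.
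\end{example}

\section{Conclusions}

For measurable scalar metrics between two positive constants, existence and uniqueness for the backward-forward system \eqref{S}, required for all data, are both equivalent to \eqref{D}. For right-continuous operator-valued metrics, $(\mathrm D_\theta)$ is sufficient when $\theta>\frac12$ and is not sufficient when $\theta<\frac12$. We have not decided the case $\theta=\frac12$ for nonscalar metrics. Among concave moduli of continuity, Osgood's condition is the exact threshold for existence and for uniqueness in \eqref{S}, and for uniqueness in \eqref{GF}.

\end{document}
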